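\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\F}{{\mathrm{F}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\wh}{\widehat}

\title{\bf An Elementary Proof of the Convergence Rate of Wasserstein Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with distributional outputs can benefit from data collected in related populations. The Wasserstein transfer learning estimator of Zhang, Zhang, Zhou and Zhou uses such data, and its convergence rate was originally derived through metric entropy, peeling and matrix concentration. We give a short, self-contained proof that needs none of these tools. It rests on two identities: the error in each domain is a linear combination of the coordinates of one centered sample mean, and the penalized bias correction is a projection onto a ball. The proof covers the full theorem, in which the number of sources may grow and the populations may change with the sample sizes. It also gives a sharper rate under weaker conditions.
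\end{abstract}

\section{Introduction}
Transfer learning improves estimation in a target population by borrowing from related sources. A common strategy is to pool all the data and then correct the resulting bias on the target sample \citep{li22}. \citet{watl} carried this strategy over to regression models whose outputs are probability distributions on the real line, and called the procedure \textit{Wasserstein Transfer Learning} (WaTL).

Their main result, Theorem~2 of that paper, concerns a target sample of size $n_0$ and source samples of sizes $n_1,\ldots,n_K$, with $N$ observations in all. If the sources differ from the target by at most $\psi$ and the penalty level is $\lambda\asymp n_0^{-1/2+\epsilon}$, it bounds the squared Wasserstein error by
\begin{equation}\label{eq:main}
d_\W^2\big(\wh m_G^{(0)}(x),m_G^{(0)}(x)\big)
=O_p\Big(n_0^{-1/2+\epsilon}\Big(\psi+\frac{\sum_{k=0}^K\sqrt{n_k}}{N}+N^{-1/2}\Big)\Big).
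\end{equation}
The original proof treats the pooled estimator as an M-estimator over functions of bounded variation. It needs covering numbers, a maximal inequality, a separate consistency argument, peeling, and exponential bounds for sample covariance matrices. We show that \eqref{eq:main} follows from the variance of a sample mean and the fact that projections do not increase distances.

\subsection{Contributions}
\textbf{A short proof.} We never compare the estimated regression weights with their population versions. The estimated weights reproduce affine functions exactly, so only an average of residuals remains (Lemma~\ref{lem:ls}). The sample size condition of \citet{watl} implies $\sum_k n_k^{-1}\to0$, so Chebyshev's inequality controls all domains at once. The last two steps of WaTL are both projections (Lemma~\ref{lem:proj}).

\textbf{Weaker conditions and a sharper rate.} Fourth moments of the covariates suffice, and \eqref{eq:main} needs no independence between domains. For independent domains, a few more lines bound the unsquared error by $O_p(\min\{\lambda,\psi+N^{-1/2}\})$, which does not involve $K$.

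\subsection{Related Work}
\textbf{Fr\'echet regression.} The regression model is due to \citet{pm19}, whose local entropy calculation is adapted in \citet{watl}. That calculation has since been corrected \citep{pm26}. In fact the local entropy integral of the Wasserstein space over a compact interval diverges at every distribution with a nonzero absolutely continuous part; see \citet{im26}, who also describe the correction. The bounded variation class contains the corresponding quantile functions, so the entropy step in the original proof of \eqref{eq:main} needs repair. Our proof shows that the theorem is unaffected.

The closest earlier argument is in Section~5 of the revised arXiv version of \citet{pm19}. It avoids entropy by viewing the Wasserstein space as a closed convex subset of a Hilbert space, and obtains the rate $n^{-1/2}$ for one population. We use the same embedding. Combined with the analysis of the penalty in \citet{watl}, that rate gives \eqref{eq:main} for a fixed finite collection of populations. A rate for each fixed population does not suffice when $K$ grows, or when the sources move toward the target so that $\psi\to0$. Lemma~\ref{lem:ls} covers these cases directly and uses no single-population theorem. Its residual decomposition is standard for least squares with random design \citep[e.g.,][]{hsu14}.

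\textbf{Transfer and distributed learning.} The relation between a norm penalty and projection onto a ball is classical \citep{parikh14}. \citet{duan23} use such penalties in multi-task learning and relate them to the limited translation estimators of \citet{efron72}. For sparse regression, \citet{lim26} add a projection onto a confidence set built from the target, which preserves a transfer bound and caps the error. We use the same principle, after observing that WaTL already performs such a projection. The refinement in Theorem~\ref{thm:sharp} follows the usual analysis of averaged estimators, which separates a centered linear term from a quadratic remainder \citep{zdw13}.

\section{Preliminaries}
\subsection{Notations}
Let $H=L^2(0,1)$, with norm $\|\cdot\|_2$. We write $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|$ both for the Euclidean norm and for the norm $(\sum_j\|\xi_j\|_2^2)^{1/2}$ of $\xi\in H^{p+1}$. For $a\in\mathbb R^{p+1}$ and $g\in H$, set $a^\T\xi=\sum_ja_j\xi_j$ and $ag=(a_jg)_j$. Then $\|a^\T\xi\|_2\le\|a\|\|\xi\|$ and $\|ag\|=\|a\|\|g\|_2$.

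We use two textbook facts about a separable Hilbert space. First, the nearest-point projection $\Pi_S$ onto a nonempty closed convex set $S$ is $1$-Lipschitz. Second, independent centered random elements with finite second moments satisfy
\begin{equation}\label{eq:var}
E\Big\|\sum_iU_i\Big\|^2=\sum_iE\|U_i\|^2.
\end{equation}

Limits are taken along a sequence of problems in which the dimension $p$ and the query point $x\in\mathbb R^p$ are fixed. The number of sources, the sample sizes and the populations may all vary. The symbol $O_p$ denotes boundedness in probability.

\subsection{Wasserstein Space}
Let $\W$ be the set of distributions on $\mathbb R$ with finite second moment, and let $F_\mu^{-1}$ be the quantile function of $\mu\in\W$. The $2$-Wasserstein distance is $d_\W(\mu_1,\mu_2)=\|F_{\mu_1}^{-1}-F_{\mu_2}^{-1}\|_2$ \citep{pz20}. Thus $\W$ is isometric to the closed convex set $\Q\subset H$ of functions having a nondecreasing version. In particular, the quantile function of a random distribution is a random element of $H$.

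\subsection{Fr\'echet Regression}
Let $(X,\nu)$ be a random pair in $\mathbb R^p\times\W$, where $X$ has mean $\theta$ and positive definite covariance $\Sigma$, and $Y=F_\nu^{-1}$ is bounded in $H$. The global Fr\'echet regression function is
\[
m_G(x)=\argmin_{\mu\in\W}E\{s\,d_\W^2(\nu,\mu)\},\qquad s=1+(X-\theta)^\T\Sigma^{-1}(x-\theta).
\]
Since $Es=1$, expanding the square gives, for $g\in H$,
\begin{equation}\label{eq:square}
E\{s\|Y-g\|_2^2\}=\|g-E(sY)\|_2^2+\text{a term free of }g.
\end{equation}
Hence $m_G(x)$ has quantile function $\Pi_\Q E(sY)$.

For a sample with mean $\overline X$ and invertible covariance $\wh\Sigma=n^{-1}\sum_i(X_i-\overline X)(X_i-\overline X)^\T$, the estimated weights are $s_i=1+(X_i-\overline X)^\T\wh\Sigma^{-1}(x-\overline X)$. By the definitions of $\overline X$ and $\wh\Sigma$,
\begin{equation}\label{eq:reproduce}
\frac1n\sum_{i=1}^ns_i=1,\qquad \frac1n\sum_{i=1}^ns_iX_i=\overline X+\wh\Sigma\wh\Sigma^{-1}(x-\overline X)=x.
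\end{equation}
In particular, \eqref{eq:square} also holds for sample averages.

\section{Methodology}
\subsection{Setup}
Domain $0$ is the target and domains $1,\ldots,K$ are the sources. In domain $k$ we observe $n_k$ independent copies $(X_i^{(k)},\nu_i^{(k)})$ of a pair $(X^{(k)},\nu^{(k)})$. The objects of the previous section are written $\theta_k$, $\Sigma_k$, $\wh\Sigma_k$, $Y^{(k)}$, $s^{(k)}$, $s_i^{(k)}$ and $m_G^{(k)}(x)$. With $N=\sum_{k=0}^Kn_k$ and $\alpha_k=n_k/N$, put
\[
f^{(k)}=E\{s^{(k)}Y^{(k)}\},\qquad
\wh f^{(k)}=\frac1{n_k}\sum_{i=1}^{n_k}s_i^{(k)}Y_i^{(k)},\qquad
f=\sum_{k=0}^K\alpha_kf^{(k)}.
\]
The rates are expressed through
\[
\psi=\max_{1\le k\le K}\|f^{(k)}-f^{(0)}\|_2,\qquad r=\frac1N\sum_{k=0}^K\sqrt{n_k}.
\]
The triangle inequality gives $\|f-f^{(0)}\|_2\le\psi$.

\subsection{Wasserstein Transfer Learning}
Algorithm~\ref{alg} is the procedure of \citet{watl} in this notation. If some $\wh\Sigma_k$ is singular, the estimators may be defined arbitrarily; the proof shows that this event has vanishing probability.

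\begin{algorithm}[htbp]
\caption{WaTL at the point $x$, with penalty level $\lambda>0$}\label{alg}
\begin{algorithmic}[1]
\STATE Pool the domains: $\wh f=\sum_{k=0}^K\alpha_k\wh f^{(k)}$.
\STATE Correct the bias: $\widetilde f=\argmin_{g\in H}\big\{n_0^{-1}\sum_{i}s_i^{(0)}\|Y_i^{(0)}-g\|_2^2+\lambda\|g-\wh f\|_2\big\}$.
\STATE Return the distribution $\wh m_G^{(0)}(x)$ with quantile function $\Pi_\Q\widetilde f$.
\end{algorithmic}
\end{algorithm}

\section{Theory}
We begin with the hypotheses of \citet{watl}.

\begin{condition}\label{con:orig}
There are positive constants $\sigma,R_1,R_2$ and a bounded interval, common to all domains and all problems in the sequence, such that for $0\le k\le K$:
\begin{itemize}
\item[(i)] $E\exp\{(v^\T X^{(k)})^2/\sigma^2\}\le2$ for every unit vector $v$;
\item[(ii)] $\|\theta_k\|\le R_1$, and the eigenvalues of $\Sigma_k$ are at least $R_2$;
\item[(iii)] $\nu^{(k)}$ is supported in the interval.
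\end{itemize}
In addition, $\sqrt N/\min_{0\le k\le K}n_k\to0$.
\end{condition}

Their Conditions~1 and~2 also impose a lower bound on the sub-Gaussian norms, an upper bound on the eigenvalues, and the vanishing of a sum of exponentials. We omit these, as they are not needed. What we use is weaker still. Standardize the covariates and append an intercept:
\[
Z^{(k)}=\begin{pmatrix}1\\ \Sigma_k^{-1/2}(X^{(k)}-\theta_k)\end{pmatrix},\qquad
z_k=\begin{pmatrix}1\\ \Sigma_k^{-1/2}(x-\theta_k)\end{pmatrix}.
\]

\begin{condition}\label{con:weak}
For a constant $M$ and all $0\le k\le K$, we have $E\|Z^{(k)}\|^4\le M$, $\|z_k\|\le M$, and $\|Y^{(k)}\|_2\le M$ almost surely. In addition, $\rho:=\sum_{k=0}^Kn_k^{-1}\to0$.
\end{condition}

\begin{remark}\label{rem:implies}
Condition~\ref{con:orig} implies Condition~\ref{con:weak}. Since $e^u\ge1+u^2/2$ for $u\ge0$, (i) bounds the fourth moment of each coordinate of $X^{(k)}$ by $2\sigma^4$. By (ii), $\|Z^{(k)}\|\le1+R_2^{-1/2}(\|X^{(k)}\|+R_1)$, and likewise for $z_k$ with $x$ in place of $X^{(k)}$. Part (iii) bounds $Y^{(k)}$. Finally, $\rho=\sum_kn_k/n_k^2\le N/\min_kn_k^2\to0$.
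\end{remark}

From now on, $C$ denotes constants depending only on $M$. Let $\beta_k=E\{Z^{(k)}Y^{(k)}\}\in H^{p+1}$ be the population least squares coefficient, and let $e_i^{(k)}=Y_i^{(k)}-(Z_i^{(k)})^\T\beta_k$ be the residuals. No linear model is assumed. The first lemma expresses the error in domain $k$ through the sample means
\[
D_k=\frac1{n_k}\sum_{i=1}^{n_k}Z_i^{(k)}(Z_i^{(k)})^\T-I,\qquad
\xi_k=\frac1{n_k}\sum_{i=1}^{n_k}Z_i^{(k)}e_i^{(k)}.
\]

\begin{lemma}\label{lem:ls}
Under Condition~\ref{con:weak}, $E\xi_k=0$ and $E\|D_k\|_\F^2+E\|\xi_k\|^2\le C/n_k$. If $\|D_k\|_\F\le1/2$, then $\wh\Sigma_k$ is invertible and
\[
\wh f^{(k)}-f^{(k)}=a_k^\T\xi_k,\qquad\text{where }(I+D_k)a_k=z_k\text{ and }\|a_k\|\le2M.
\]
\end{lemma}

Averaging over the domains recovers Lemma~1 and Theorem~1 of \citet{watl}.

\begin{theorem}\label{thm:pool}
Under Condition~\ref{con:weak}, all $\wh\Sigma_k$ are invertible with probability tending to one, $\|\wh f^{(k)}-f^{(k)}\|_2=O_p(n_k^{-1/2})$ for each $k$, and $\|\wh f-f\|_2=O_p(r)$.
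\end{theorem}

The second lemma is deterministic and describes Steps 2 and 3.

\begin{lemma}\label{lem:proj}
Suppose all $\wh\Sigma_k$ are invertible, and let $B\subset H$ be the closed ball with center $\wh f^{(0)}$ and radius $\lambda/2$. Then $\widetilde f=\Pi_B\wh f$. If $f^{(0)}\in B$, then
\begin{equation}\label{eq:det}
d_\W\big(\wh m_G^{(0)}(x),m_G^{(0)}(x)\big)\le\min\big\{\lambda,\ \psi+\|\wh f-f\|_2\big\}.
\end{equation}
\end{lemma}

Together these give the main theorem.

\begin{theorem}\label{thm:main}
If Condition~\ref{con:weak} holds and $\lambda\sqrt{n_0}\to\infty$, then
\[
d_\W\big(\wh m_G^{(0)}(x),m_G^{(0)}(x)\big)=O_p\big(\min\{\lambda,\psi+r\}\big).
\]
In particular, \eqref{eq:main} holds under Condition~\ref{con:orig} whenever $\lambda\asymp n_0^{-1/2+\epsilon}$ for some $\epsilon>0$.
\end{theorem}

So far the samples from different domains may be dependent. When they are independent, as in the original proof, $r$ can be replaced by $N^{-1/2}$, which is never larger.

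\begin{theorem}\label{thm:sharp}
Suppose that Condition~\ref{con:weak} holds, $\lambda\sqrt{n_0}\to\infty$, and the $K+1$ samples are independent. Then Theorems~\ref{thm:pool} and~\ref{thm:main} hold with $N^{-1/2}$ in place of $r$, and
\begin{equation}\label{eq:whp}
P\Big\{d_\W^2\big(\wh m_G^{(0)}(x),m_G^{(0)}(x)\big)\le2\lambda\big(\psi+N^{-1/2}\big)\Big\}\to1.
\end{equation}
\end{theorem}

Thus WaTL improves on the target-only rate $n_0^{-1/2}$ as soon as $\psi=o(n_0^{-1/2})$ and $n_0=o(N)$, whatever the value of $\epsilon$. The notation section of \citet{watl} describes $O_p$ as a bound that holds with one fixed constant and probability tending to one. By \eqref{eq:whp}, the rate \eqref{eq:main} holds in that stronger sense too.

\begin{remark}
The guarantee for the adaptive procedure, Theorem~3 of \citet{watl}, also follows. There $K$ is fixed, and WaTL is run on the $L$ sources with the smallest scores $\wh\psi_k=\|\wh f^{(k)}-\wh f^{(0)}\|_2$. Put $\psi_k=\|f^{(k)}-f^{(0)}\|_2$ and $\tau=\max_{0\le k\le K}n_k^{-1/2}$. Their separation condition provides a set $\mathcal A$ of $L$ sources with $\max_{k\in\mathcal A}\psi_k=O(\tau)$, while $\psi_k/\tau\to\infty$ for the other sources. Theorem~\ref{thm:pool} gives $\max_k|\wh\psi_k-\psi_k|=O_p(\tau)$, so $\mathcal A$ is selected with probability tending to one. Theorem~\ref{thm:main} then applies to the domains in $\mathcal A\cup\{0\}$, which inherit Condition~\ref{con:weak}.
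\end{remark}

\section{Conclusion}
WaTL is an average of least squares fits followed by two projections, and its convergence rate follows from this description by second moment calculations. The proof uses only that $\Q$ is closed and convex, so it applies unchanged to bounded outputs in any closed convex subset of a separable Hilbert space. We have not treated the extensions in the appendices of \citet{watl} to general metric spaces, local regression and empirical measures.

\begin{thebibliography}{99}
\bibitem[Duan and Wang(2023)]{duan23}
Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. \textit{Annals of Statistics} 51, 2015--2039.

\bibitem[Efron and Morris(1972)]{efron72}
Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II: The empirical Bayes case. \textit{Journal of the American Statistical Association} 67, 130--139.

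\bibitem[Hsu et~al.(2014)]{hsu14}
Hsu, D., Kakade, S.~M. and Zhang, T. (2014). Random design analysis of ridge regression. \textit{Foundations of Computational Mathematics} 14, 569--600.

\bibitem[Im and Jeon(2026)]{im26}
Im, C.~J. and Jeon, J.~M. (2026). Sharp local entropy bounds in the Wasserstein space. arXiv:2611.20685.

\bibitem[Li et~al.(2022)]{li22}
Li, S., Cai, T.~T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \textit{Journal of the Royal Statistical Society Series B} 84, 149--173.

\bibitem[Lim and Kolar(2026)]{lim26}
Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.

\bibitem[Panaretos and Zemel(2020)]{pz20}
Panaretos, V.~M. and Zemel, Y. (2020). \textit{An Invitation to Statistics in Wasserstein Space}. Springer.

\bibitem[Parikh and Boyd(2014)]{parikh14}
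Parikh, N. and Boyd, S. (2014). Proximal algorithms. \textit{Foundations and Trends in Optimization} 1, 127--239.

\bibitem[Petersen and M\"uller(2019)]{pm19}
Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \textit{Annals of Statistics} 47, 691--719. Revised version: arXiv:1608.03012.

\bibitem[Petersen and M\"uller(2026)]{pm26}
Petersen, A. and M\"uller, H.-G. (2026). Correction note: Fr\'echet regression for random objects with Euclidean predictors. \textit{Annals of Statistics}, in press.

\bibitem[Zhang et~al.(2025)]{watl}
Zhang, K., Zhang, S., Zhou, D. and Zhou, Y. (2025). Wasserstein transfer learning. \textit{Advances in Neural Information Processing Systems} 38. arXiv:2505.17404.

\bibitem[Zhang et~al.(2013)]{zdw13}
Zhang, Y., Duchi, J.~C. and Wainwright, M.~J. (2013). Communication-efficient algorithms for statistical optimization. \textit{Journal of Machine Learning Research} 14, 3321--3363.
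\end{thebibliography}

\appendix
\section{Proof}

\subsection{Proof of Lemma~\ref{lem:ls}}
\begin{proof}
We drop the domain index where no confusion can arise. Since $E(ZZ^\T)=I$, we have $ED=0$ and $E(Ze)=\beta-\beta=0$. Also $\|\beta\|\le M\,E\|Z\|\le C$ and $\|Z\|\ge1$, so $\|e\|_2\le C\|Z\|$. Therefore
\[
E\|ZZ^\T-I\|_\F^2\le E\|Z\|^4,\qquad E\|Ze\|^2\le C\,E\|Z\|^4,
\]
and the moment bound follows from \eqref{eq:var}.

Now let $\|D\|_\F\le1/2$. Then $I+D$ is invertible, so the $Z_i$ span $\mathbb R^{p+1}$. Hence the $X_i$ lie in no affine hyperplane, and $\wh\Sigma$ is invertible.

The weight $s_i$ is an affine function of $X_i$ whose coefficients do not depend on $i$, so $s_i=a^\T Z_i$ for some random vector $a$. As $Z_i$ is affine in $X_i$, \eqref{eq:reproduce} gives
\[
z=\frac1n\sum_is_iZ_i=(I+D)a.
\]
Thus $\|a\|\le\|z\|+\|a\|/2$, so $\|a\|\le2M$. Substituting $Y_i=Z_i^\T\beta+e_i$ yields
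\[
\wh f^{(k)}=\Big(\frac1n\sum_is_iZ_i\Big)^\T\beta+\frac1n\sum_i(a^\T Z_i)e_i=z^\T\beta+a^\T\xi.
\]
Finally, the population weight is $s=z^\T Z$, so $f^{(k)}=z^\T\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}}
\begin{proof}
Let $\mathcal E$ be the event that $\|D_k\|_\F\le1/2$ for all $0\le k\le K$. By Chebyshev's inequality and Lemma~\ref{lem:ls},
\[
P(\mathcal E^c)\le4\sum_kE\|D_k\|_\F^2\le C\rho\to0.
\]
On $\mathcal E$, all $\wh\Sigma_k$ are invertible and
\[
\|\wh f^{(k)}-f^{(k)}\|_2\le2M\|\xi_k\|,\qquad \|\wh f-f\|_2\le2M\sum_k\alpha_k\|\xi_k\|.
\]
The right-hand sides have expectations at most $Cn_k^{-1/2}$ and $C\sum_k\alpha_kn_k^{-1/2}=Cr$, respectively. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}
\begin{proof}
By the sample version of \eqref{eq:square}, Step 2 minimizes
\[
J(g)=\|g-\wh f^{(0)}\|_2^2+\lambda\|g-\wh f\|_2.
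\]
With $\delta=\|\wh f-\wh f^{(0)}\|_2$ and $t=\|g-\wh f^{(0)}\|_2$, the triangle inequality gives $J(g)\ge t^2+\lambda|\delta-t|$. This lower bound equals $(t-\lambda/2)^2$ plus a constant on $[0,\delta]$ and increases on $[\delta,\infty)$, so its unique minimizer is $t=\min\{\delta,\lambda/2\}$. For this $t$, equality holds exactly when $g$ lies on the segment from $\wh f^{(0)}$ to $\wh f$. That point is $\Pi_B\wh f$, so $\widetilde f=\Pi_B\wh f$.

Since $\Pi_\Q$ is $1$-Lipschitz,
\[
d_\W\big(\wh m_G^{(0)}(x),m_G^{(0)}(x)\big)=\|\Pi_\Q\widetilde f-\Pi_\Q f^{(0)}\|_2\le\|\Pi_B\wh f-f^{(0)}\|_2.
\]
If $f^{(0)}\in B$, the last norm is at most the diameter $\lambda$ of $B$. As $f^{(0)}=\Pi_Bf^{(0)}$, it is also at most $\|\wh f-f^{(0)}\|_2\le\psi+\|\wh f-f\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Theorem~\ref{thm:pool}, $\|\wh f^{(0)}-f^{(0)}\|_2=O_p(n_0^{-1/2})=o_p(\lambda)$. So, with probability tending to one, $f^{(0)}\in B$ and \eqref{eq:det} holds. The first claim follows from $\|\wh f-f\|_2=O_p(r)$. The second follows from Remark~\ref{rem:implies} and the inequality $\min\{\lambda,\psi+r\}^2\le\lambda(\psi+r)$.
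\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
On $\mathcal E$, Lemma~\ref{lem:ls} gives $a_k=z_k-D_ka_k$, and hence
\[
\|\wh f-f\|_2\le\Big\|\sum_k\alpha_kz_k^\T\xi_k\Big\|_2+2M\sum_k\alpha_k\|D_k\|_\F\|\xi_k\|.
\]
By \eqref{eq:var}, the first term has second moment at most $C\sum_k\alpha_k^2/n_k=C/N$. By two applications of the Cauchy--Schwarz inequality, the second term has expectation at most
\[
C\sum_k\frac{\alpha_k}{n_k}\le C\Big(\sum_k\frac{\alpha_k^2}{n_k}\Big)^{1/2}\rho^{1/2}=C\sqrt{\rho/N}.
\]
Thus $\|\wh f-f\|_2=O_p(N^{-1/2})$, and the preceding proof applies with $N^{-1/2}$ in place of $r$.

Finally, the right-hand side of \eqref{eq:det} is at most $\min\{\lambda,\psi\}+\|\wh f-f\|_2$, so its square is at most $2\lambda\psi+2\|\wh f-f\|_2^2$. Since $\lambda\sqrt N\to\infty$, we have $\|\wh f-f\|_2^2=O_p(N^{-1})=o_p(\lambda N^{-1/2})$, which proves \eqref{eq:whp}.
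\end{proof}

\end{document}
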